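# ON A DERIVATIVE-FREE METHOD WITH A UNIVERSAL LINEAR RATE FOR STIELTJES SYSTEMS WITH MONOTONE NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $Ax+\varphi(x)=0$, where $A$ is a symmetric positive definite M-matrix and each $\varphi_i$ is an arbitrary nondecreasing function of $x_i$. We construct a derivative-free method that reaches accuracy $\varepsilon$ in the energy norm with $O(\log(\eta/\varepsilon))$ evaluations of $\varphi$ and exact linear solves with diagonal perturbations of $A$. The starting point may be any point with finite residual, and $\eta$ measures that residual. The implied constant is very large but absolute: it depends neither on the dimension, nor on $A$, nor on $\varphi$. No continuity, convexity or Lipschitz condition is needed. The number of evaluations is optimal for deterministic methods, up to a constant factor.

**MSC 2020.** 65H10, 65N22, 65Y20, 47H05.

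**Key words.** Steffensen's method, Newton's method, derivative-free method, Stieltjes matrix, monotone nonlinearity, enclosure, mesh independence.

## 1. INTRODUCTION

The subject of this study is the computation of the solution $x^\star$ of

$$F(x):=Ax+\varphi(x)=0,\qquad x\in\mathbb R^k. \tag{1}$$

Here $A$ is a *Stieltjes matrix*: it is symmetric and positive definite, with nonpositive off-diagonal entries. The nonlinearity is $\varphi(x)=(\varphi_i(x_i))_{i\le k}$, where each $\varphi_i:\mathbb R\to[-\infty,\infty]$ is nondecreasing and finite at some point.

Jumps are filled in as usual. A point $(t,s)\in\mathbb R^2$ *lies on* $\varphi_i$ if $\varphi_i(t')\le s\le\varphi_i(t'')$ whenever $t'<t<t''$. We say that $x^\star$ solves (1) if $(x_i^\star,-(Ax^\star)_i)$ lies on $\varphi_i$ for every $i$. This is the optimality condition of a strongly convex problem (see [13, §24]), so there is exactly one solution.

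Standard discretizations of semilinear elliptic equations have this form. So do implicit time steps for the Stefan and porous medium equations, and obstacle problems, which correspond to infinite values of $\varphi_i$.

Steffensen's method (SM) is

$$x_{n+1}=x_n-[x_n,g(x_n);F]^{-1}F(x_n),$$

and the choice $g(x)=x$ gives Newton's method (NM). With componentwise divided differences, a step of either method for (1) solves a linear system with matrix

$$A+D,\qquad D\ge0\ \text{ diagonal}. \tag{2}$$

Argyros and Hilout [2] study (SM) as a substitute for (NM) when derivatives are unavailable. On an instance of (1), the discretization of $w''=\exp w$, they observe that (SM) can even be the faster method. This raises a basic question: *if only values of $\varphi$ are available, how many systems (2) are needed, and must their number depend on the nonlinearity?*

Local and semilocal theorems for (SM) and its variants [1], [2], [5] require smoothness and a good starting point. Global theorems for (NM) and for active set methods use convexity or a particular form of $\varphi$ [8], [11]. Splitting methods accept every monotone $\varphi$, but their linear rates depend on a condition number [9].

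Sharper bounds are known for particular nonlinearities. For the constraint $x\ge0$, Vladu [15] needs $O(k^{1/3}\log(1/\varepsilon))$ interior point iterations, where the logarithm also involves the data. For the same constraint and a graph Laplacian, Chen, Peng and Wang [6] obtain nearly linear running time by combinatorial preconditioning. See also [10] for recent parallel algorithms for M-matrix scaling.

We show that the number of systems need not depend on the nonlinearity. Write $\|x\|_A=\langle Ax,x\rangle^{1/2}$. Let $F(x_0)$ be finite, choose a vector $e_0>0$ with $Ae_0\ge|F(x_0)|$, and put $\eta=\|e_0\|_A$. Our *enclosure method* (EM) produces iterates with

$$\|x_n-x^\star\|_A\le 45\,\eta\,(0.95)^n\qquad(n\ge0), \tag{3}$$

together with componentwise error bounds. One cycle $x_n\mapsto x_{n+1}$ uses a number of evaluations of $\varphi$ and of systems (2) that is bounded by an absolute constant. We know of no earlier bound of this order, with an absolute constant, that covers all monotone $\varphi$. Our bound on the length of a cycle is about $10^{11}$, and the linear systems are assumed to be solved exactly. The result is therefore a complexity theorem, and we make no claim of practical speed.

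The proof measures progress by a sum of products, each consisting of an error radius for $x_i$ and an error in $(Ax)_i$. We show that this sum, combined with a term controlling the radii, contracts in every cycle. Several ingredients are classical:

- two-sided approximations [11], [12] and proximal regularization;
- diagonal terms proportional to the residual [7];
- dual descent with a tolerance in the optimality conditions [3];
- $L^1$ estimates of Kato type [4].

Section 2 contains the method, its analysis and a matching lower bound for the number of evaluations. Section 3 treats a two-point boundary value problem.

## 2. CONVERGENCE ANALYSIS OF (EM)

Products, quotients, moduli and inequalities of vectors are componentwise, as are the parts $w^\pm=\max(\pm w,0)$. The vector of ones is $\mathbf 1$, and $w+t$ means $w+t\mathbf 1$ for a scalar $t$. The median of three numbers is denoted by $\operatorname{mid}$. Thus, for $\alpha\le\beta$, $\operatorname{mid}(\alpha,s,\beta)$ is the point of $[\alpha,\beta]$ nearest to $s$.

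**Definition 2.1.** An *enclosure* is a pair of vectors $(x,e)$ with $e>0$ and $|x^\star-x|\le e$. We associate with it the numbers

$$M=\langle e,(Ae)^+\rangle,\qquad Q=\langle e,|A(x^\star-x)|\rangle,\qquad P=M+\frac{Q}{2000}.$$

Clearly

$$\|e\|_A^2\le M,\qquad \|x-x^\star\|_A^2\le Q. \tag{4}$$

The method uses $M$. The numbers $Q$ and $P$ occur only in the analysis.

**Definition 2.2.** Let $\gamma=1/100$, $\tau=6\gamma$ and $N=10^{11}$. A *cycle of (EM)* maps $(x,e)$ to $(x',e')$ in three steps.

*Step 1 (scaling).* Put

$$L=\operatorname{diag}(e)\,A\,\operatorname{diag}(e),\qquad m=L\mathbf 1,\qquad b=2m^-,\qquad B=L+\operatorname{diag}(b).$$

Define the finite nondecreasing functions

$$\psi_i(t)=\begin{cases}\operatorname{mid}\big(-3B_{ii},\ e_i[(Ax)_i+\varphi_i(x_i+te_i)],\ 3B_{ii}\big)&\text{if } |t|\le1,\\ 3B_{ii}\operatorname{sign}t&\text{if } |t|>1,\end{cases}$$

$$\chi_i(t)=\operatorname{mid}\big(\psi_i(t-4\gamma),\,0,\,\psi_i(t+4\gamma)\big).$$

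*Step 2 (inner iteration).* Starting from $v^0=0$, compute

$$\begin{aligned}
\lambda^j&=-Bv^j,\\
r^j&=\operatorname{mid}\big(\chi(v^j-\gamma),\lambda^j,\chi(v^j+\gamma)\big)-\lambda^j,\\
v^{j+1}&=v^j-\big(2B+\gamma^{-1}\operatorname{diag}|r^j|\big)^{-1}r^j,
\end{aligned} \tag{5}$$

and monitor

$$\mu^j=\operatorname{mid}\big(\chi(v^j-2\gamma),\lambda^j,\chi(v^j+2\gamma)\big),\qquad \rho^j=|\mu^j-\lambda^j|.$$

Select the first $j\le N$ with $\|\rho^j\|_1\le M/100$. If there is none, select a $j\le N$ that minimizes $\|\rho^j\|_1$. Denote the selected vectors by $v,\lambda,\mu,\rho$.

*Step 3 (new enclosure).* By the definitions of $\chi$ and $\mu$, the vectors

$$\overline\sigma=\psi(v+\tau)-\mu,\qquad \underline\sigma=\mu-\psi(v-\tau)$$

are nonnegative. With $a=b+2\rho$, solve

$$\big(B+\tfrac12\operatorname{diag}(\overline\sigma+\rho)\big)\overline z=a,\qquad \big(B+\tfrac12\operatorname{diag}(\underline\sigma+\rho)\big)\underline z=a. \tag{6}$$

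Finally, set

$$c=v+\tfrac12(\overline z-\underline z),\qquad \delta=\tau+\tfrac12(\overline z+\underline z),\qquad x'=x+ec,\qquad e'=e\delta.$$

After diagonal scaling, every system in (5) and (6) has the form (2). A cycle uses at most $N+2$ such systems and at most $8(N+1)$ evaluations of $\varphi$.

We need two standard forms of the maximum principle.

**Lemma 2.3.** *Let $C$ be a Stieltjes matrix.*

(i) *If $(Cw)_i\le0$ whenever $w_i>0$, then $w\le0$.*

(ii) *If $C\mathbf 1\ge0$, and if $w\ge0$ on an index set $S$ and $w\le0$ off $S$, then $\sum_{i\in S}(Cw)_i\ge0$.*

*Proof.* (i) Since $\langle Cw^-,w^+\rangle\le0$, we have $\langle Cw^+,w^+\rangle\le\langle Cw,w^+\rangle\le0$. Hence $w^+=0$.

(ii) The sum equals $\langle C\mathbf 1_S,w\rangle$. The vector $C\mathbf 1_S$ is nonnegative on $S$ and nonpositive off $S$. ∎

For the next two lemmas, fix an enclosure $(x,e)$. We first record the effect of Step 1. Both $L$ and $B$ are Stieltjes matrices. Since $\|m^+\|_1=M$ and $\sum_i m_i=\|e\|_A^2>0$, we have

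$$\|b\|_1\le2M,\qquad B\mathbf 1=|m|\ge b/2,\qquad \sum_l|L_{il}|\le\sum_l|B_{il}|\le2B_{ii}. \tag{7}$$

Put

$$u=(x^\star-x)/e,\qquad \lambda^\star=-Lu.$$

Then $|u|\le1$, $\|\lambda^\star\|_1=Q$ and $|\lambda_i^\star|\le2B_{ii}$. The point $(u_i,\lambda_i^\star)$ lies on the function $t\mapsto e_i[(Ax)_i+\varphi_i(x_i+te_i)]$. By the bounds just stated, it also lies on the truncated function $\psi_i$:

$$t<u_i\ \Rightarrow\ \psi_i(t)\le\lambda_i^\star,\qquad t>u_i\ \Rightarrow\ \psi_i(t)\ge\lambda_i^\star. \tag{8}$$

**Lemma 2.4.** *The vectors selected in Step 2 satisfy $|v|\le1+\tau$ and $\|\rho\|_1\le P/100$.*

*Proof.* We consider the iteration (5) continued for all $j\ge0$.

*(a) Size of the steps.* Let $d^j=v^{j+1}-v^j$. The matrix in (5) maps $\gamma\mathbf 1$ to a vector that is at least $|r^j|$. Lemma 2.3(i), applied to $\pm d^j-\gamma$, gives $|d^j|\le\gamma$. By (5),

$$\lambda^{j+1}-\lambda^j=-Bd^j=\theta^jr^j,\qquad \theta^j:=\tfrac12\big(1+\operatorname{sign}(r^j)\,d^j/\gamma\big)\in[0,1]^k. \tag{9}$$

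We show by induction that $|v^j|\le1+6\gamma$. If $v_i^j\le1+5\gamma$, then $v_i^{j+1}\le1+6\gamma$.

If $v_i^j>1+5\gamma$, then $\chi_i(v_i^j-\gamma)=3B_{ii}$, while $|\lambda_i^j|\le2.12B_{ii}$ by (7). Hence $r_i^j\ge0.88B_{ii}$. Since $\theta_i^jr_i^j=|(Bd^j)_i|\le2\gamma B_{ii}$, we get $\theta_i^j<1/2$, which means $d_i^j<0$. This proves the upper bound, and the lower bound is symmetric.

*(b) The total variation of $\lambda^j$.* Define

$$X_i(t)=\int_0^t\chi_i,\qquad X_i^*(s)=\max_{|t|\le2}\big(st-X_i(t)\big),\qquad W_j=\tfrac12\langle Bv^j,v^j\rangle+\sum_iX_i^*(\lambda_i^j).$$

Suppose $r_i^j>0$. By (9), $\lambda_i^j\le\lambda_i^{j+1}\le\chi_i(v_i^j-\gamma)$. The maximum defining $X_i^*(\lambda_i^{j+1})$ is therefore attained at some $t\le v_i^j-\gamma$. Using this $t$ as a competitor for $X_i^*(\lambda_i^j)$ gives

$$X_i^*(\lambda_i^{j+1})-X_i^*(\lambda_i^j)\le(\lambda_i^{j+1}-\lambda_i^j)v_i^j-\gamma|\lambda_i^{j+1}-\lambda_i^j|.$$

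The same inequality holds by symmetry if $r_i^j<0$, and trivially if $r_i^j=0$. The quadratic part of $W_j$ changes by $-\langle\lambda^{j+1}-\lambda^j,\,v^j+d^j/2\rangle$. Consequently

$$W_{j+1}\le W_j-\tfrac\gamma2\|\lambda^{j+1}-\lambda^j\|_1. \tag{10}$$

Taking $t=u_i$ in each maximum, we also obtain

$$W_j\ge\tfrac12\langle Bv^j,v^j\rangle-\langle Bv^j,u\rangle-\sum_iX_i(u_i)\ge-\tfrac12\langle Bu,u\rangle-\sum_iX_i(u_i).$$

By (8), $\lambda_i^\star$ belongs to the interval whose point of least modulus is $\chi_i(u_i)$. Convexity of $X_i$ then gives

$$X_i(u_i)-X_i(t)\le3|\chi_i(u_i)|\le3|\lambda_i^\star|\qquad(|t|\le2).$$

Hence $W_0\le3Q-\sum_iX_i(u_i)$. Moreover $\langle Bu,u\rangle\le Q+2M$, so $W_0-W_j\le\frac72Q+M$. Summing (10), we find

$$\sum_{j\ge0}\|\lambda^{j+1}-\lambda^j\|_1\le700\,Q+200\,M\le1.4\cdot10^6\,P. \tag{11}$$

*(c) Small variation forces a small residual.* Let $J=214$. We claim that, componentwise,

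$$\rho^j\le3\sum_{l=j-J}^{j-1}|\lambda^{l+1}-\lambda^l|\qquad(j\ge J). \tag{12}$$

Fix a component and omit its index. Let $T$ be the sum in (12), and suppose $\rho^j>3T$. By symmetry we may assume $\rho^j=\chi(v^j-2\gamma)-\lambda^j$. We prove by downward induction on $l=j-1,\dots,j-J$ that

$$r^l\ge\rho^j-T>0,\qquad v^l\ge v^j+(j-l-1)\gamma. \tag{13}$$

At each stage we know that $v^{l+1}\ge v^j$. This is trivial for $l=j-1$ and follows from the preceding stage otherwise. Thus $v^l-\gamma\ge v^j-2\gamma$, and

$$\chi(v^l-\gamma)-\lambda^l\ge\chi(v^j-2\gamma)-\lambda^j-T=\rho^j-T.$$

This is the first assertion of (13). It follows from (9) that

$$\sum_{p=l}^{j-1}\theta^p\le\frac{T}{\rho^j-T}\le\frac12,\qquad v^l-v^j=\gamma\sum_{p=l}^{j-1}(1-2\theta^p)\ge(j-l-1)\gamma,$$

which is the second assertion.

For $l=j-J$ we obtain $v^l-v^j\ge2.13$. This contradicts $|v^l|,|v^j|\le1.06$ and proves (12).

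*(d) Conclusion.* Let $K=4.2\cdot10^8$, so that $KJ\le N$. By (11) and (12),

$$\sum_{p=1}^K\|\rho^{pJ}\|_1\le4.2\cdot10^6P.$$

Some $j\le N$ therefore has $\|\rho^j\|_1\le P/100$. Since $M\le P$, either selection rule gives the stated bound. ∎

The next lemma turns this small residual into a better enclosure.

**Lemma 2.5.** *The pair $(x',e')$ is an enclosure, and its associated numbers satisfy*

$$M'\le0.81\,M+2.1\,\|\rho\|_1, \tag{14}$$

$$Q'\le0.24\,Q+114\,(M+\|\rho\|_1). \tag{15}$$

*Proof.* Put $y=u-v$, $\nu=\lambda^\star-\mu$ and $s=bu+\lambda-\mu$. Then

$$By+\nu=s,\qquad |s|\le b+\rho\le a,\qquad |y|\le2+\tau. \tag{16}$$

By (8),

$$y_i>\tau\ \Rightarrow\ \nu_i\ge\overline\sigma_i,\qquad \nu_i>\overline\sigma_i\ \Rightarrow\ y_i\ge\tau. \tag{17}$$

Relations (16) and (17) remain valid if $(y,\nu,s,\overline\sigma)$ is replaced by $(-y,-\nu,-s,\underline\sigma)$. Every estimate below for $\overline z$ therefore has a counterpart for $\underline z$.

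*(a) The enclosure.* Let $C$ be the first matrix in (6). By (7), $C(4\cdot\mathbf 1)\ge a\ge0$. Lemma 2.3(i) gives $0\le\overline z\le4$. Likewise $0\le\underline z\le4$, and so $\tau\le\delta\le4+\tau$.

If $y_i-\tau-\overline z_i>0$, then $0<y_i-\tau\le2$. Using $B\mathbf 1\ge0$, (16) and (17), we get

$$\big(C(y-\tau)\big)_i\le(b_i+\rho_i-\overline\sigma_i)+(\overline\sigma_i+\rho_i)=a_i=(C\overline z)_i.$$

Lemma 2.3(i) yields $y\le\tau+\overline z$, and in the same way $-y\le\tau+\underline z$. Together these say that $|u-c|\le\delta$. Hence $(x',e')$ is an enclosure, and

$$M'=\langle\delta,(L\delta)^+\rangle,\qquad Q'=\langle\delta,|L(u-c)|\rangle.$$

*(b) Proof of* (14). Let $z=(\overline z+\underline z)/2$. Averaging the equations (6) gives $Bz\le b+2\rho-\rho z/2$. Thus

$$(L\delta)^+\le\tau m^++b(1-z)^++\tfrac12\rho(4-z).$$

Multiply by $\delta=\tau+z$ and use $(\tau+z)(\beta-z)^+\le(\beta+\tau)^2/4$ with $\beta=1$ and $\beta=4$. By (7),

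$$M'\le\Big(\tau(4+\tau)+\frac{(1+\tau)^2}{2}\Big)M+\frac{(4+\tau)^2}{8}\|\rho\|_1.$$

Since $\tau=0.06$, this implies (14).

*(c) An estimate for $\tau\|\nu\|_1$.* We claim that

$$y_i\nu_i\ge2\gamma|\nu_i|-8\gamma|\lambda_i^\star|. \tag{18}$$

This is trivial if $\nu_i=0$. By symmetry assume $\nu_i>0$, that is, $\lambda_i^\star>\mu_i$. There are two cases.

- Suppose $\mu_i\ge0$. Then $\nu_i\le|\lambda_i^\star|$. Also $\psi_i(v_i-\tau)\le\mu_i<\lambda_i^\star$, so $y_i\ge-6\gamma$ by (8). These two inequalities imply (18).
- Suppose $\mu_i<0$. Then $\chi_i(v_i-2\gamma)<0$, and hence $\psi_i(v_i+2\gamma)=\chi_i(v_i-2\gamma)\le\mu_i<\lambda_i^\star$. Now (8) gives $y_i\ge2\gamma$, and (18) holds again.

By (16) and the positive definiteness of $B$, we have $\langle y,\nu\rangle\le\langle y,s\rangle\le2.06\|a\|_1$. Summing (18) and multiplying by $3$, we obtain

$$\tau\|\nu\|_1\le24\gamma\,Q+7\|a\|_1. \tag{19}$$

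*(d) An estimate for $\langle z,|\nu|\rangle$.* Sum the components of the first equation in (6). Since $\langle\mathbf 1,B\overline z\rangle=\langle B\mathbf 1,\overline z\rangle\ge0$, we get

$$\langle\overline\sigma+\rho,\overline z\rangle\le2\|a\|_1,\qquad\text{and hence}\qquad \|B\overline z\|_1\le2\|a\|_1. \tag{20}$$

Let $S=\{i: y_i>\tau\ \text{or}\ \nu_i>\overline\sigma_i\}$. By (17), $y\ge\tau$ and $\nu\ge0$ on $S$. Off $S$ we have $y\le\tau$ and $\nu^+\le\overline\sigma$. Lemma 2.3(ii) gives

$$\sum_{i\in S}(By)_i\ge\sum_{i\in S}\big(B(y-\tau)\big)_i\ge0.$$

By (16), therefore, $\sum_{i\in S}\nu_i\le\|a\|_1$. It follows that

$$\langle\overline z,\nu^+\rangle\le4\sum_{i\in S}\nu_i+\langle\overline z,\overline\sigma\rangle\le6\|a\|_1.$$

On the other hand, the symmetry of $B$, (16) and (20) give

$$-\langle\overline z,\nu\rangle=\langle B\overline z,y\rangle-\langle\overline z,s\rangle\le(4.12+4)\|a\|_1.$$

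Since $|\nu|=2\nu^+-\nu$, we conclude that $\langle\overline z,|\nu|\rangle\le21\|a\|_1$. The same bound holds for $\underline z$. Together with (19), this yields

$$\langle\delta,|\nu|\rangle\le0.24\,Q+28\|a\|_1. \tag{21}$$

*(e) Proof of* (15). We have

$$L(u-c)=-\nu+\Big[s-\tfrac12B(\overline z-\underline z)-b(u-c)\Big].$$

By (16), (20) and $|u-c|\le4.06$, the bracket has $1$-norm at most $7.06\|a\|_1$. As $\delta\le4.06$, its contribution to $Q'$ is at most $29\|a\|_1$. Hence $Q'\le0.24\,Q+57\|a\|_1$ by (21). Finally, $\|a\|_1\le2M+2\|\rho\|_1$. ∎

We can now prove the main result.

**Theorem 2.6.** *Let $A$ be a Stieltjes matrix. Let each $\varphi_i:\mathbb R\to[-\infty,\infty]$ be nondecreasing and finite at some point. Let $(x_n,e_n)$ be generated by $n$ cycles of (EM), in exact arithmetic, from an enclosure $(x_0,e_0)$ with associated number $P_0$. Then, for all $n\ge0$,*

$$|x_n-x^\star|\le e_n,\qquad \|e_n\|_A^2+\frac{\|x_n-x^\star\|_A^2}{2000}\le(0.9)^nP_0. \tag{22}$$

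*Each cycle uses at most $N+2$ linear systems of the form* (2) *and $8(N+1)$ evaluations of $\varphi$, where $N=10^{11}$. Moreover:*

(i) *$P_0\le2\langle e_0,|A|e_0\rangle$, where $|A|=(|A_{il}|)$.*

(ii) *If $F(x_0)$ is finite, $e_0>0$ and $Ae_0\ge|F(x_0)|$, then $(x_0,e_0)$ is automatically an enclosure, and $P_0\le1.001\,\eta^2$ with $\eta=\|e_0\|_A$. In particular,* (3) *holds.*

*Proof.* By Lemma 2.5, every $(x_n,e_n)$ is an enclosure. For one cycle, (14), (15) and Lemma 2.4 give

$$P'\le0.867\,M+0.24\,\frac{Q}{2000}+2.157\,\|\rho\|_1\le0.867\,P+0.022\,P\le0.9\,P.$$

Together with (4), this proves (22). The cost of a cycle was counted after Definition 2.2.

Assertion (i) holds because both $M$ and $Q$ are at most $\langle e,|A|e\rangle$.

For (ii), put $w=x_0-x^\star$ and $\xi=\varphi(x_0)+Ax^\star$. Then $Aw+\xi=F(x_0)$, and $w_i\xi_i\ge0$ by monotonicity. Choose signs $\epsilon_i\in\{-1,1\}$ with $\epsilon_iw_i=|w_i|$ and $\epsilon_i\xi_i=|\xi_i|$. Since the off-diagonal entries of $A$ are nonpositive, $(A|w|)_i\le\epsilon_i(Aw)_i$. Therefore

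$$A|w|+|\xi|\le|F(x_0)|\le Ae_0.$$

Lemma 2.3(i) gives $|w|\le e_0$. Taking the inner product with $e_0$ and using $Ae_0\ge0$, we also get $\langle e_0,|\xi|\rangle\le\eta^2$. For the initial enclosure, then, $M=\eta^2$ and

$$Q\le\langle e_0,|F(x_0)|+|\xi|\rangle\le2\eta^2.$$

Thus $P_0\le1.001\,\eta^2$. Estimate (3) follows from (22), since $\sqrt{2002}<45$ and $\sqrt{0.9}<0.95$. ∎

The logarithmic number of evaluations cannot be improved, even for one smooth equation. This follows from the classical argument for the optimality of bisection [14], which we include for completeness.

**Proposition 2.7.** *Let $k=1$, $A=1$, $x_0=0$ and $e_0=1$. For every deterministic method that uses at most $\ell$ evaluations of $\varphi$, there is a smooth nondecreasing $\varphi$ with $|F(x_0)|\le Ae_0$ for which the error is at least $2^{-\ell-1}$.*

*Proof.* Maintain an open interval $I$, initially $(-1,1)$, that contains no query point. If a query falls in $I$, replace $I$ by the longer of the two resulting parts. Answer $-1$ to queries on the left of $I$ and $1$ to queries on its right.

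At the end, $I$ has length at least $2^{1-\ell}$. It therefore contains a point $t$ at distance at least $2^{-\ell-1}$ from the output. Choose a smooth nondecreasing $\varphi$ that equals $-1$ on the left of $I$, equals $1$ on its right, and satisfies $\varphi(t)=-t$. This function agrees with all the answers, and $x^\star=t$. ∎

**Remark 2.8.** (a) A vector $e_0$ as in Theorem 2.6(ii) costs one linear solve: take $e_0=A^{-1}(|F(x_0)|+t\mathbf 1)$ with any $t>0$. The number $\eta$ plays the role of the bound on the first correction in Kantorovich-type theorems such as that of [2], but it need not be small.

(b) Like (SM), the method builds its matrices from values of $\varphi$ at auxiliary points, although it is not an instance of (SM). For $r_i^j>0$, the entry $|r_i^j|/(2\gamma)$ that is added to $B$ is the slope of the segment from $(v_i^j-\gamma,\lambda_i^j)$ to $(v_i^j+\gamma,\chi_i(v_i^j-\gamma))$. The spacing of the auxiliary points is set in each component by the certified radius $e_i$.

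## 3. EXAMPLE

**Example 3.1.** Consider

$$w''(q)=f(q,w(q)),\qquad w(0)=w(1)=0,$$

where $f$ is real valued and nondecreasing in its second argument. With $h=1/(k+1)$ and $q_i=ih$, central differences lead to (1) with

$$A=h^{-1}\operatorname{tridiag}(-1,2,-1),\qquad \varphi_i(t)=hf(q_i,t).$$

The Cauchy–Schwarz inequality gives $\|x\|_\infty\le\frac12\|x\|_A$. The vector $p$ with $p_i=q_i(1-q_i)/2$ satisfies $Ap=h\mathbf 1$ and $\|p\|_A^2\le1/12$.

*(a) An arbitrary nonlinearity.* Suppose $|f(q,0)|\le c_0$ with $c_0>0$, and take $x_0=0$, $e_0=c_0p$. Theorem 2.6(ii) gives

$$\|x_n-x^\star\|_\infty\le\|e_n\|_\infty\le0.15\,c_0\,(0.95)^n$$

on every mesh. The function $f(q,\cdot)$ may be singular like Cantor's function, have a dense set of jumps, or grow arbitrarily fast.

*(b) A case where (NM) and (SM) cycle.* Let $f(q,t)=\operatorname{mid}(-1,\kappa t,1)$ with $\kappa\min_ip_i>1$, and start from $x_0=p$. Then $F(\pm p)=\pm2h\mathbf 1$. For $g(x)=x+\alpha F(x)$ with any $\alpha\ge0$, the divided difference at $\pm p$ equals $A$. Both (NM) and (SM) therefore alternate between $p$ and $-p$.

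From the same point, with $e_0=2p$, (EM) satisfies $\|x_n-x^\star\|_\infty\le0.3\,(0.95)^n$ for all such $\kappa$ and all $h$.

*(c) The equation of* [2]. Let $f(q,t)=\exp t$, so that $|x^\star|\le p\le1/8$ by Theorem 2.6(ii). Start from $R\mathbf 1$ with $R\ge1$. A Newton step $y\mapsto y'$ satisfies

$$(A+D)y'=D(y-1),\qquad D=\operatorname{diag}(h\exp y).$$

If $y\ge\beta\ge4\log(1/h)$, then

$$(A+D)\big(y'-(\beta-2)\big)\ge h\exp\beta-2(\beta-2)/h\ge0.$$

Here we used $h^2\exp(\beta/2)\ge1$ and $\exp(\beta/2)\ge2(\beta-2)$. Hence $y'\ge\beta-2$, and (NM) needs at least $R/2-2\log(1/h)$ steps to bring the maximum error below $1$.

By Theorem 2.6(i) with $e_0=(R+1)\mathbf 1$, (EM) reaches accuracy $\varepsilon\le1$ with $O(\log(R/(h\varepsilon)))$ linear solves. Its cost grows logarithmically in $R$, while that of (NM) grows at least linearly.

## CONCLUSION

For a Stieltjes matrix and a componentwise nonlinearity, monotonicity alone allows derivative-free linear convergence at an absolute rate per linear solve, with guaranteed componentwise error bounds. Up to an absolute factor, the number of evaluations is that of bisection for a single equation. The symmetry of $A$ is used in the descent estimate (10) and in Lemma 2.5. We leave open whether the theorem extends to nonsymmetric M-matrices, and whether the length of a cycle can be reduced to a practical size.

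## REFERENCES

[1] Amat, S., Grau-Sánchez, M., Hernández-Verón, M.A. and Rubio, M.J., *On a Moser–Steffensen type method for nonlinear systems of equations*, arXiv:1506.05253.

[2] Argyros, I.K. and Hilout, S., *On the semilocal convergence of Steffensen's method*, Mathematica, **53 (76)** (2011), 97–106.

[3] Bertsekas, D.P., Hosein, P.A. and Tseng, P., *Relaxation methods for network flow problems with convex arc costs*, SIAM J. Control Optim., **25** (1987), 1219–1243.

[4] Brezis, H. and Strauss, W.A., *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan, **25** (1973), 565–590.

[5] Candela, V.F., *On the adimensional scale invariant Steffensen (ASIS) method*, arXiv:2106.07603.

[6] Chen, L., Peng, R. and Wang, D., *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.

[7] Coleman, T.F. and Li, Y., *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., **6** (1996), 418–445.

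[8] Hintermüller, M., Ito, K. and Kunisch, K., *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., **13** (2002), 865–888.

[9] Lions, P.-L. and Mercier, B., *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

[10] Liu, C.-H., Sidford, A. and Tu, T.-W., *Near-optimal parallel M-matrix scaling*, arXiv:2610.22302.

[11] Ortega, J.M. and Rheinboldt, W.C., *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

[12] Păvăloiu, I., *Bilateral approximations for the solutions of scalar equations*, Rev. Anal. Numér. Théor. Approx., **23** (1994), 95–100.

[13] Rockafellar, R.T., *Convex analysis*, Princeton University Press, Princeton, 1970.

[14] Sikorski, K., *Bisection is optimal*, Numer. Math., **40** (1982), 111–117.

[15] Vladu, A., *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619.
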